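# Theoretically Identifiable Data Rectification for Sequential Recommendation under Input-Dependent Distractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust sequential recommenders delete clicks caused by distractions and bridge the items on either side. The analysis of BirDRec lets distractions depend on the input, and its error bounds involve both the distraction law and the user's true preference. We ask whether the clicks determine these two objects at all. For independent input-label pairs they do not. For interrupted sequences we show that they do, with explicit exceptions.

For first-order preferences with full support, we classify all explanations of a click law of rank at least three whose distraction rates are below one half. The only ambiguities are behaviorally identical items and a single mirror image, and no genericity is assumed. The threshold is sharp: just above it, a user who almost always stays in a genre can be indistinguishable from one who almost always leaves it. For any input length $L$, every distraction law with rates below one half is identifiable together with almost every preference. Finally, we give an algorithm that learns both from windows of $7L+1$ clicks and approaches the Bayes-optimal deletion error. The proofs compare the two orders in which a pair of items can be clicked.

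## 1 Introduction

Sequential recommender systems (SRSs) predict a user's next item from the preceding ones. Some of those items come from a friend's suggestion, a shared account or an accidental click. Sun et al. [1] proposed BirDRec to rectify such data, and two features of their treatment motivate this paper. First, the probability of a distraction may depend on the input. Second, an unreliable input item is regarded as an *interruption*, so it is deleted rather than replaced. A romance watched in the middle of a superhero series leaves the viewer's place in the series unchanged.

Two difficulties remain. (i) BirDRec flags items with low scores, but a distraction need not be unlikely. An advertisement tied to a film may be the most frequent click after it. (ii) The error bounds of [1] depend on how far the chosen threshold is from ideal thresholds, which are functions of the unknown preference and distraction law. If different choices of these two objects produce the same clicks, no method can tell which items to delete. In classification with instance-dependent noise, this is exactly what happens [6].

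We therefore ask: *if distractions are interruptions whose law depends arbitrarily on the user's clean input, do the clicks determine the preference and the distraction law?*

The answer is largely yes, because an interruption leaves the state unchanged. Two consecutive distractions $u,v$ are thus exactly as likely as $v,u$, whatever their law. Subtracting the statistics of the two orders cancels this event and leaves only histories containing a genuine click. After $L$ such subtractions, the unknown earlier clicks have left an input of length $L$ entirely.

**Contributions.** **(1)** For $L=1$ and rates below $1/2$, we classify the ambiguities of every click law of rank at least three (Theorem 1). **(2)** We show that each ambiguity occurs and that $1/2$ is sharp (Theorem 2). **(3)** For every $L$ and every distraction law with rates below $1/2$, we prove identifiability for almost every preference (Theorem 3). **(4)** We give a rectification algorithm with a finite-sample guarantee against the Bayes rule that knows the model (Theorem 4).

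## 2 Related Works

Robust SRSs discard unreliable instances [3], train a corrector [4], or bring in semantic signals [5]. BirDRec [1] adds error bounds of the kind developed for label correction by Zheng et al. [2]. These works do not address whether the noise is identifiable. Studies that do can be divided into three types.

The *first type* concerns independent labels. Binary flip rates below $1/2$ preserve the Bayes classifier [7], and known rates can be inverted [8]. Unknown instance-dependent rates are not identifiable from one label: Liu, Cheng and Zhang [6] show that three conditionally independent informative labels per instance are necessary and sufficient. Single-label methods, including recent ones for recommendation [9], therefore impose structure across instances. We impose none on the distraction law.

The *second type* exploits dependence in time. Seroussi, Szpankowski and Weinberger [10] deinterleave independent sources on disjoint alphabets. Gassiat, Le Corff and Lehéricy [11] remove independent additive noise from a Markov signal. Lacour and Vandekerkhove [12] identify an i.i.d. contaminant of a process whose law is known. Barsotti et al. [13] use a commutation relation and known zero transitions to recover a chain with missing observations. In all of these, the corruption is independent of the signal. Our distractions depend on the hidden state and share its alphabet, and both laws are unknown.

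The *third type* concerns hidden Markov models (HMMs). We borrow the standard linear-algebraic description of a process by its conditional futures [14, 15]. It determines a minimal realization only up to a change of basis, and so does not say which clicks are genuine. Tensor and spectral results [16, 17, 18] cover generic HMMs or assume rank conditions. Written as an ordinary HMM, our model has $n^{L+1}$ hidden states on $n$ items and a transition matrix of rank at most $n^L$, so it is far from generic. To our knowledge, the swap argument and the resulting classification are new.

## 3 Theoretical Guarantees for Identifying Unreliable Data

Section 3.1 introduces the model and the swap identity. Section 3.2 treats inputs of length one, and Section 3.3 treats inputs of any length.

### 3.1 Preliminaries

**Problem Statement.** Let $\mathcal V$ be a set of $n\ge3$ items. A *state* $s\in\mathcal V^L$ lists the last $L$ genuine clicks; it is the clean input. Write $s\circ v$ for $s$ with $v$ appended and the first item dropped, and extend this to words.

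An *explanation* is a pair of nonnegative arrays $(P,N)$ with $\sum_v[P(s,v)+N(s,v)]=1$ for all $s$. In state $s$:

- with probability $P(s,v)$, the user clicks $v$ genuinely and moves to $s\circ v$;
- with probability $N(s,v)$, the user clicks $v$ as a distraction and stays in $s$.

Only the clicked items are observed. The *distraction rate* is $\delta_s=\sum_vN(s,v)$, and the true preference is $\eta_v(s)=P(s,v)/(1-\delta_s)$. We write $P(s,A)=\sum_{v\in A}P(s,v)$, and likewise for $N$.

**Core Assumption.** Every explanation in this paper satisfies the following.

**Assumption 1.** *$P(s,v)>0$ if $s\circ v\ne s$, and $P(s,v)=0$ otherwise.*

The first part holds for softmax preferences. The second is a convention: $s\circ v=s$ only when $s=v^L$, and then the two kinds of click have the same effect.

**Connecting Explanations with Clicks.** Define the matrices
$$T_v(s,t)=N(s,v)\,\mathbb I[t=s]+P(s,v)\,\mathbb I[t=s\circ v].$$
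The state chain $Q=\sum_vT_v$ is irreducible, so it has a unique stationary row vector $\pi>0$. For a word $w$, let $T_w$ be the corresponding product. The *click law* $p$ and the *future* $G_s$ of a state are the functions on words
$$p(w)=\pi T_w\mathbf 1,\qquad G_s(w)=e_sT_w\mathbf 1 .$$
Every future equals $1$ at the empty word $\emptyset$, so proportional futures are equal.

For a function $F$ on words, define the *shift* $(F\cdot x)(w)=F(xw)$. Extend this linearly to formal combinations of words, multiplied by concatenation. Conditioning on the type of the first click gives
$$G_s\cdot v=N(s,v)\,G_s+P(s,v)\,G_{s\circ v}.\tag{1}$$

Let $\mathcal H$ be the span of all shifts of $p$. It is closed under shifts and lies in the span of the futures. The *rank* of $p$ is $\dim\mathcal H$, which is at least the rank of the matrix of pair probabilities $[p(uv)]$. Angle brackets denote linear span.

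For distinct items $u,v$, let $\Gamma^j_{uv}$ be the span of the futures of states whose last $j$ items lie in $\{u,v\}$. Put $\Gamma_{uv}=\Gamma^L_{uv}$.

**Lemma 1 (Swap).** *For every $F\in\mathcal H$ and every word $y$ over $\{u,v\}$, we have $F\cdot(uv-vu)^Ly\in\Gamma_{uv}$.*

*Proof.* Expand $G_s\cdot uv$ and $G_s\cdot vu$ by (1). The term with two distractions is $N(s,u)N(s,v)G_s$ in both, so it cancels. Every other term contains a genuine click on $u$ or $v$. Hence $\Gamma^j_{uv}\cdot(uv-vu)\subseteq\Gamma^{j+1}_{uv}$ for $j<L$. Finally, $\mathcal H\subseteq\Gamma^0_{uv}$, and each $\Gamma^j_{uv}$ is closed under shifts by $u$ and $v$. $\square$

### 3.2 Theorems for First-Order Preferences

Let $L=1$, so that states are items, and put $\lambda_v=N(v,v)$. Then $G_v\cdot v=\lambda_vG_v$. Distinct items with equal futures are *twins*, and a *twin class* is the set of all items with a given future. An explanation is *admissible* if $\delta_s<1/2$ for every $s$.

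**Lemma 2.** *For an admissible explanation, (a) the futures span $\mathcal H$, and (b) if the matrices $T_v$ have a common right eigenvector, then $p$ has rank one.*

*Proof.* Let $B$ be the matrix with rows $\pi T_v$. Stationarity gives $\sum_r\pi_rP(r,v)=\pi_v(1-\delta_v)$, so
$$B(v,s)=\pi_s\big[N(s,v)+(1-\delta_s)\,\mathbb I[s=v]\big].$$
Thus $B$ is strictly diagonally dominant by columns, hence invertible. Since $p\cdot v=\sum_sB(v,s)G_s$, part (a) follows.

Suppose $T_vf=\mu_vf$ for all $v$, with $f\neq0$. Then $Qf=(\sum_v\mu_v)f$. If $\sum_v\mu_v\ne1$, then $\pi f=0$ and so $Bf=0$, which is impossible. Hence $Qf=f$, so $f$ is constant and $p(w)=\prod_i\mu_{w_i}$. $\square$

**Theorem 1 (Classification).** *Let $L=1$ and let $p$ have rank at least three.*

*(i) The admissible explanations of $p$ have at most two different families of futures $(G_s)_{s\in\mathcal V}$. The futures determine $P(s,v)$ and $N(s,v)$, except that for twins $s,v$ they determine only the sum.*

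*(ii) Admissible explanations $(P,N)$ and $(P',N')$ of $p$ with different futures are mirror images in the following sense. They share a twin class $Z$ such that, for $z\in Z$ and $u\notin Z$,*
$$G'_z=G_z,\qquad G'_u=\frac{G_u-f_uG_z}{1-f_u},\qquad f_u=\frac{N(u,u)-N(z,u)}{P(z,u)}.\tag{2}$$

*(iii) If both explanations in (ii) have all rates at most $\delta$, then $P(s,Z)\ge1-2\delta$ for some $s\notin Z$.*

*In particular, suppose an explanation of $p$ has no twins, has rates at most $\delta$, and satisfies $2\delta+\max_{s,v}P(s,v)<1$. Then no other explanation of $p$ has rates at most $\delta$.*

*Proof.* The second sentence of (i) follows from (1) and $P(v,v)=0$.

For the rest, take two admissible explanations with different futures. Both families span $\mathcal H$. Put
$$Z=\{v:G_v=G'_v\},\qquad U=\mathcal V\setminus Z\neq\emptyset .$$
Call one-dimensional subspaces *points* and two-dimensional subspaces *lines*. For $u\in U$, the line $\ell_u=\langle G_u,G'_u\rangle$ is invariant under the shift by $u$.

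The space $I_{uv}=\mathcal H\cdot(uv-vu)$ depends only on $p$. Direct expansion gives
$$G_v\cdot(uv-vu)=P(v,u)\big[P(u,v)G_v+(N(u,v)-\lambda_v)G_u\big].$$
Together with Lemmas 1 and 2(a), and symmetry in $u,v$, this yields
$$I_{uv}\subseteq\langle G_u,G_v\rangle;\qquad\text{if }G_u\ne G_v,\text{ then }I_{uv}\not\subseteq\langle G_u\rangle\text{ and }I_{uv}\not\subseteq\langle G_v\rangle.\tag{3}$$
The same holds for $G'$.

*Step 1: the lines $\ell_u$ share a point $\langle o\rangle$, where $o=G_z$ for all $z\in Z$.*

Suppose $z\in Z$ and $u\in U$. Computing $G_z\cdot u$ in both explanations gives
$$[N(z,u)-N'(z,u)]\,G_z=P'(z,u)G'_u-P(z,u)G_u\ne0,$$
so $G_z\in\ell_u$. If $Z$ contained two different futures, every $\ell_u$ would equal their span and $\mathcal H$ would have dimension two. This proves the claim when $Z\neq\emptyset$.

Now let $Z=\emptyset$. Any two lines $\ell_u,\ell_v$ meet. Otherwise $G_u,G'_u,G_v,G'_v$ would be independent, and
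$$I_{uv}\subseteq\langle G_u,G_v\rangle\cap\langle G'_u,G'_v\rangle=0,$$
contrary to (3). It is a classical fact that pairwise meeting lines either share a point or lie in a three-dimensional subspace. So only the case $\dim\mathcal H=3$ remains.

In that case, fix $v$ and consider the shift by $v$ on the two-dimensional space $\mathcal H/\langle G_v\rangle$. It is not scalar: for $s$ with $G'_s\notin\ell_v$, a scalar action would give $G'_s\cdot v\in\langle G'_s,G_v\rangle$, forcing $P'(s,v)=0$. Its eigenvectors include $G'_v$ and every $G_s\ne G_v$. Hence the other futures $G_s$ occupy exactly two lines through $G_v$, one of which is $\ell_v$.

This holds for every $v$, so there are only three distinct futures. Indeed, given three independent ones, a fourth would give one of them a third line. The three form a triangle, and every $\ell_v$ is a side. The same is true for $G'$.

If the lines had no common point, all three sides would occur and the two triangles would coincide. The vertex $G_s$ opposite $\ell_v$ would then satisfy
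$$G_s\cdot v\in\langle G_s,G_v\rangle\cap\langle G_s,G'_v\rangle=\langle G_s\rangle,$$
contradicting $P(s,v)>0$.

*Step 2: for $u\in U$, neither $G_u$ nor $G'_u$ lies in $\langle o\rangle$.*

Suppose $G_u\in\langle o\rangle$; the other case is symmetric. Choose $v$ with $G_v\notin\ell_u$. Then $v\in U$ and $\ell_v=\langle G_u,G_v\rangle$. Since $\ell_u\cap\ell_v=\langle G_u\rangle$, we have $G'_u\notin\ell_v$. Therefore $G'_u\neq G'_v$ and
$$I_{uv}\subseteq\ell_v\cap\langle G'_u,G'_v\rangle=\langle G'_v\rangle,$$
contrary to (3).

We can thus write, uniquely,
$$G_u=f_uo+h_uG'_u,\qquad f_u\ne0,\quad h_u\ne0\qquad(u\in U).\tag{4}$$
Put $f_z=1$ for $z\in Z$.

*Step 3: if $\ell_u=\ell_v$, then $G_u=G_v$ and $G'_u=G'_v$.*

Suppose $G'_u\ne G'_v$; the other case is symmetric. Choose $w$ with $G_w\notin\ell_u$. Then $w\in U$, and Step 2 gives $G'_w\notin\ell_u$ and $G_u\notin\ell_w$.

Modulo $G'_w$, the vectors $G'_u$, $G'_v$ and $o$ are eigenvectors of the shift by $w$. For $o$, this holds because $\ell_w=\langle o,G'_w\rangle$ is invariant. They are pairwise independent and span two dimensions, so their eigenvalues agree. Hence $G_u\cdot w\in\langle G_u,G'_w\rangle$. Since $G_u,G_w,G'_w$ are independent, this forces $P(u,w)=0$, a contradiction.

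*Step 4: for all $s\in\mathcal V$ and $v\in U$,*
$$N(s,v)f_s+P(s,v)f_v=\lambda_vf_s.\tag{5}$$

By (4) and $G_v\cdot v=\lambda_vG_v$,
$$o\cdot v\equiv\lambda_vo\pmod{\langle G'_v\rangle}.\tag{6}$$
If $s\in Z$, put $X=\langle G'_v\rangle$. If $s\in U$ and $\ell_s\ne\ell_v$, put $X=\langle G'_s,G'_v\rangle$. In both cases $X$ is invariant under the shift by $v$ and does not contain $o$. Modulo $X$ we have $G_s\equiv f_so$ and $G_v\equiv f_vo$, so (1) reduces to (5).

If $\ell_s=\ell_v$, Step 3 gives $f_s=f_v$ and $N(s,v)+P(s,v)=G_s(v)=G_v(v)=\lambda_v$. So (5) holds here too.

*Step 5: proof of (ii).*

If $Z$ were empty, (5) would say $T_vf=\lambda_vf$ for all $v$, contradicting Lemma 2(b). So $Z\ne\emptyset$, and by Steps 1 and 2 it is a twin class of both explanations. Evaluating (4) at $\emptyset$ gives $h_u=1-f_u$. Taking $s=z$ in (5) gives the value of $f_u$ in (2).

*Step 6: proof of (i).*

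Suppose three admissible explanations have pairwise different families $G,G',G''$. Let $Z'$, $Z''$ and $Y$ be the agreement sets of the pairs $(G,G')$, $(G,G'')$ and $(G',G'')$. By (2), the first explanation and the agreement set determine the other family. So the twin classes $Z'$ and $Z''$ differ, and are therefore disjoint.

Pick $z'\in Z'$, $z''\in Z''$ and $y\in Y$. If $y$ lay in one of $Z',Z''$, it would lie in both, so it lies in neither. By Step 1, the line $\langle G_y,G'_y\rangle=\langle G_y,G''_y\rangle$ contains $G_{z'}$ and $G_{z''}$. For the pair $(G,G')$, this says $\ell_y=\ell_{z''}$. Step 3 then gives $y\in Z''$, a contradiction.

*Step 7: proof of (iii).*

Suppose $P(s,Z)<1-2\delta$ for all $s\in U$, so that $P(s,U)>\delta$. By (6), $\lambda_v=N'(z,v)$ for $v\in U$, and hence $\sum_{v\in U}\lambda_v\le\delta$. Put $g_v=1/f_v$. Multiplying (5) by $g_sg_v$ and summing over $v\in U$ gives
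$$P(s,U)\,g_s=\sum_{v\in U}\lambda_vg_v-\sum_{v\in U}N(s,v)g_v\qquad(s\in U).$$

If $g$ has constant sign on $U$, choosing $s$ with the largest $|g_s|$ gives $P(s,U)\le\delta$. Otherwise, let $g_s=a>0$ be its maximum and $g_t=-b<0$ its minimum on $U$. Subtracting their equations gives
$$P(s,U)\,a+P(t,U)\,b=\sum_{v\in U}[N(t,v)-N(s,v)]\,g_v\le\delta(a+b).$$
Both conclusions contradict $P(\cdot,U)>\delta$. $\square$

Neither exception can be dropped, and the threshold cannot be raised. Section 5 proves the following.

**Theorem 2 (Sharpness).** *Let $L=1$.*

*(i) For twins $s,v$, moving mass between $P(s,v)$ and $N(s,v)$ leaves $p$ unchanged.*

*(ii) For every $n\ge3$, there are mirror images with arbitrarily small rates whose click law has rank $n$.*

*(iii) For every $\delta>1/2$ and $\epsilon\in(0,1)$, there is a click law of rank at least three, on a catalog with two genres, that has a continuum of twin-free explanations with rates below $\delta$. Across them, the probability that the next genuine click stays in the current genre takes every value in $(0,1-\epsilon)$.*

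### 3.3 Theorems for Inputs of Any Length

A *swap expression* for $\{u,v\}$ is $x(uv-vu)^Ly$, where $x$ is any word and $y$ is a word over $\{u,v\}$. It is *short* if $x$ has length at most $L$ and $y$ has length at most $2L$. Let $\Sigma_{uv}$ be the span of the shifts of $p$ by swap expressions for $\{u,v\}$. This space depends only on $p$. By Lemma 1 it lies in $\Gamma_{uv}$, so its dimension is at most $2^L$.

**Assumption 2.** *We have $n\ge L+3$, and:*

*(a) there are three items $a,b,c$ for which $\Sigma_{ab}$, $\Sigma_{ac}$ and $\Sigma_{bc}$ have dimension $2^L$;*

*(b) for every set $A$ of $L+2$ items, the futures $G_s$ with $s\in A^L$ are linearly independent on words of length at most $L$.*

Both are rank conditions whose size does not grow with the catalog.

**Theorem 3 (Identifiability).** *Under Assumption 2, $p$ has exactly one explanation with input length $L$, with no restriction on the rates of competing explanations. For $n\ge L+3$, Assumption 2 holds:*

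*(i) for every $N$ with all rates below $1/2$ and Lebesgue-almost every $P$ compatible with it;*

*(ii) for almost every pair $(P,N)$, with unrestricted rates, even when only short swap expressions are used.*

In (i), the distraction law may be sparse, constant or otherwise degenerate. The proof is in Appendices A and B.1.

## 4 The Proposed SwapRec Framework

The proof of Theorem 3 locates each future as the intersection of two subspaces. SwapRec computes these intersections from data.

Let $\|F\|_j$ be the maximum of $|F(w)|$ over words of length at most $j$. For a combination of words $\varphi$, let $|\varphi|$ be the sum of the absolute values of its coefficients. Let $\Phi_{uv}$ be the span of the short swap expressions for $\{u,v\}$, and $\Psi_x$ the span of the subsequences of $x$, including $\emptyset$.

An explanation is *$\sigma$-regular* for items $a,b,c$, where $0<\sigma\le1$, if $n\geq L+3$ and:

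- **(R1)** for distinct $u,v\in\{a,b,c\}$, we have $G_{u^L}=p\cdot\varphi$ for some $\varphi\in\Phi_{uv}$ with $|\varphi|\le1/\sigma$;
- **(R2)** $\|\sum_{s\in A^L}r_sG_s\|_L\ge\sigma\sum_s|r_s|$ for all real $r$ and all sets $A$ of $L+2$ items;
- **(R3)** $(P(s,v)/2)^L\ge\sigma$ whenever $s\circ v\neq s$.

By Theorem 3(ii), almost every explanation is $\sigma$-regular for some $\sigma>0$.

**Framework Overview.** The basic operation is $\mathrm{Match}(F,F';\Phi,\Psi)$. It chooses $\varphi\in\Phi$ and $\psi\in\Psi$ with $|\varphi|,|\psi|\le1/\sigma$ to minimize
$$\max\big\{\|F\cdot\varphi-F'\cdot\psi\|_L,\ |(F\cdot\varphi)(\emptyset)-1|\big\},\tag{7}$$
and returns $F\cdot\varphi$. This is a linear program.

Given $m$ independent windows of $7L+1$ clicks drawn from $p$, let $\hat p(w)$ be the fraction that begin with $w$. SwapRec has four stages.

1. **Isolating two states.** Compute $\hat F_a=\mathrm{Match}(\hat p,\hat p;\Phi_{ab},\Phi_{ac})$ and $\hat F_b=\mathrm{Match}(\hat p,\hat p;\Phi_{ab},\Phi_{bc})$.
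2. **Reaching all states.** For each $x\in\mathcal V^L$, compute $\hat G_x=\mathrm{Match}(\hat F_a,\hat F_b;\Psi_x,\Psi_x)$.
3. **Separating the two laws.** For each $s,v$, choose $\hat N(s,v),\hat P(s,v)\in[0,1]$ to minimize $\|\hat G_s\cdot v-\hat N(s,v)\hat G_s-\hat P(s,v)\hat G_{s\circ v}\|_L$, with $\hat P(s,v)=0$ if $s\circ v=s$. Normalize each row of $(\hat P,\hat N)$ to sum to one.
4. **Deleting unreliable clicks.** On a new sequence, run the forward-backward algorithm for $(\hat P,\hat N)$, started from a stationary distribution. Delete each click whose posterior probability of being a distraction exceeds $1/2$. Decide arbitrarily on sequences of estimated probability zero.

The *error* of a deletion rule is the expected fraction of clicks that it wrongly keeps or wrongly deletes.

**Theorem 4 (The Upper Bound of the Excess Error).** *Let the explanation be $\sigma$-regular for given $a,b,c,\sigma$, and let $\epsilon,\zeta\in(0,1)$. There is an absolute constant $C$ such that, if*
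$$m\ge C\,n^2\sigma^{-10}\epsilon^{-2}\big(L\log n+\log(1/\zeta)\big),$$
*then with probability at least $1-\zeta$:*

*(i) every row of $(\hat P,\hat N)$ is within $\epsilon$ of the true row in $\ell_1$;*

*(ii) on a new sequence of $k$ clicks, the error of SwapRec exceeds that of the best rule that knows $(P,N)$ by at most $(k+L/\sigma)\epsilon$.*

*Stages 1–3 solve $O(n^{L+1})$ linear programs of size polynomial in $n^L$.*

The proof is in Appendix B.2. The guarantee needs no margin condition on the preference, and it allows a distraction to be the highest-scored item.

## 5 Case Studies and Limitations

The three cases below prove Theorem 2. The first two use one observation.

**Lemma 3.** *Suppose functions $F_s$ lie in the span of the futures of $(P,N)$, satisfy $F_s(\emptyset)=1$, and obey (1) for another explanation $(P',N')$. Then they are its futures, and $p'=p$.*

*Proof.* The first claim follows by induction on word length. Hence $p'(w)=rT_w\mathbf 1$ for some row vector $r$ with $r\mathbf 1=1$. Stationarity of $p'$ gives $p'(w)=rQ^jT_w\mathbf 1$ for all $j$. The Cesàro averages of $rQ^j$ converge to $\pi$. $\square$

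**Case 1: Twins.** If $G_s=G_v$, then (1) involves only the sum $P(s,v)+N(s,v)$. Lemma 3 gives part (i).

**Case 2: Mirror Images.** Take a hub $z$ and $k=n-1$ other items. Choose small $\alpha\neq\beta$ and small distinct $\gamma_s$, all positive. For distinct $s,v\ne z$, set
$$P(s,v)=N(s,s)=\alpha,\qquad N(s,z)=\gamma_s,\qquad P(s,z)=1-k\alpha-\gamma_s,$$
$$N(z,v)=\beta,\qquad P(z,v)=1/k-\beta,$$
with all other entries zero.

We have $G_z\cdot z=0$ and $G_s(z)>0$ for $s\ne z$. Modulo $G_z$, the $G_s$ are therefore nonzero eigenvectors of the shift by $z$, with distinct eigenvalues $\gamma_s$. By Lemma 2(a), the rank is $n$.

Put $f=(\alpha-\beta)/(1/k-\beta)$, $F_z=G_z$ and $F_s=(G_s-fG_z)/(1-f)$. For all $s,v\ne z$, equation (1) gives
$$F_s\cdot v=\beta F_v,\qquad F_z\cdot v=\alpha F_z+(1/k-\alpha)F_v,\qquad F_s\cdot z=\gamma_sF_s+(1-k\beta-\gamma_s)F_z .$$
By Lemma 3, exchanging $\alpha$ and $\beta$ preserves the click law. This proves part (ii).

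**Case 3: Rates Just Above One Half.** Take two genres of $k\ge3$ items each, with $1/(2k)\le\delta-1/2$. Pair each item $s$ with a partner $s^*$ in the other genre. With $\theta=\epsilon/2$, define for $s,v$ in different genres
$$M(s,v)=\frac{1-\theta}{2k}+\frac\theta2\,\mathbb I[v=s^*].$$
For $0<\lambda<(1-\theta)/(2k)$, consider this explanation:

| Clicked item $v$ | $P(s,v)$ | $N(s,v)$ |
|---|---|---|
| $v=s$ | $0$ | $\lambda$ |
| another item of the same genre | $\lambda$ | $0$ |
| an item of the other genre | $M(s,v)-\lambda$ | $M(s,v)$ |

The rows sum to one, and every rate is $1/2+\lambda<\delta$. Since $Q$ is symmetric, $\pi$ is uniform.

Call a row vector $r$ *balanced* if its sums over the two genres agree. Let $O$ be the genre not containing $v$. For balanced $r$, the terms in $\lambda$ cancel and
$$rT_v=\sum_{s\in O}r_sM(s,v)\,(e_s+e_v).$$
This vector is again balanced and does not involve $\lambda$. As $\pi$ is balanced, $p$ does not depend on $\lambda$.

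The same formula gives $p(uv)=M(u,v)/(2k)$ across genres, so the rank is at least $k$. There are no twins, because $s^*$ is the unique most likely click from state $s$.

The next genuine click stays in the genre with probability $(k-1)\lambda/(1/2-\lambda)$. As $\lambda$ varies, this fills the open interval from $0$ to $(k-1)(1-\theta)/(k-1+\theta)\ge1-\epsilon$. This proves part (iii).

**Limitations.** The model covers interruptions governed by the clean input, in a homogeneous population of users. It does not cover distractions that overwrite a genuine click or depend on earlier distractions, both of which the flip model of [1] allows. Theorem 1 leaves rank two open; in rank one, all items of an admissible explanation are twins. For $L\ge2$, we prove identifiability almost everywhere but do not classify the exceptions. Finally, (R3) forces $\sigma\le n^{-L}$, so Theorem 4 is not a practical sample size for large catalogs. We report no experiments.

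## 6 Conclusion

Treating distractions as interruptions makes an arbitrary input-dependent distraction law identifiable from clicks alone, apart from the exceptions above. For first-order preferences and rank at least three, twins and one mirror image are the only ambiguities below the sharp rate one half. For longer inputs, the same swap identity gives generic identifiability and a consistent deletion rule. A full classification for longer inputs and the optimal sample complexity remain open.

# Appendix

Section A proves that Assumption 2 holds generically. Section B proves the uniqueness statement of Theorem 3, and then Theorem 4.

## A The Feasibility of Assumption 2

The values of $p$ and $G_s$ are rational functions of $(P,N)$ with no poles on the convex set of explanations. A nonzero minor at one point therefore stays nonzero almost everywhere. This applies both jointly in $(P,N)$ and with $N$ fixed. It suffices to verify each rank condition at one point.

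**Three local conditions.** Let $A\subsetneq\mathcal V$ with $|A|\ge2$. The *local entries* are the $P(s,v)$ with $s\in A^L$, $v\in A$ and $s\circ v\neq s$. For fixed $N$ they range over an open set, since items outside $A$ absorb the remaining mass.

For $v\in A$, let $T^A_v$ be the restriction of $T_v$ to the states $A^L$, and put $Q_A=\sum_{v\in A}T^A_v$. We claim that, for every $N$, the following hold for almost every $P$.

- **(A1)** The matrix $[G_s(w)]_{s,w\in A^L}$ is invertible.
- **(A2)** The matrices $T^A_v$ generate the full matrix algebra.
- **(A3)** If $A=\{u,v\}$, then $(G_x\cdot(uv-vu)^L)(y)\ne0$. Here $x$ and $y$ are the alternating words of length $L$ that respectively end in $v$ and begin with $u$.

Each condition is witnessed by the nonvanishing of a polynomial that is homogeneous in the local entries of $P$ and $N$ jointly. For (A2), this is a determinant of vectorized products. If such a polynomial is nonzero at $(P_0,0)$, it is nonzero at $(tP_0,N)$ for large $t$. It is then a nonzero polynomial in $P$ for that $N$. So we may take $N=0$ and choose the local entries freely.

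For (A1), note that $G_s(w)=Q_A^L(s,w)$ when $N=0$. Let $\rho$ be a permutation of $A$ without fixed points. Set $P(s,\rho(s_1))=1$, where $s_1$ is the first item of $s$, and set all other local entries to zero. Then $Q_A$ is a permutation matrix.

For (A2), perturb this choice so that all local entries are positive and $Q_A$ stays invertible. Let $E_{st}$ denote the matrix units. For $w\in A^L$, we have $T^A_w=Q_A^LE_{ww}$. Since $Q_A^{-1}$ is a polynomial in $Q_A$, the algebra contains every $E_{ww}$. The products $E_{ss}Q_AE_{tt}$ give the matrix unit of each edge, and strong connectivity gives all the others.

For (A3), give weight one to the two edges $x\to x\circ u\to x$ and weight zero to the others. The value in (A3) is then $1$.

Condition (A1) with $|A|=L+2$ proves Assumption 2(b). It remains to prove part (a) for each pair $A=\{u,v\}$.

**Proof of Theorem 3(i).** Since $1-\delta_s>1/2$, the condition $\min_sP(s,A)>1/2$ defines a nonempty open set. Choose $P$ in it satisfying (A1)–(A3). By (A1), $\dim\Gamma_{uv}=2^L$. By (A2), the shifts of any nonzero element of $\Gamma_{uv}$ by words over $A$ span $\Gamma_{uv}$.

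Let $q=u+v$ and $R(q)=\prod_{s\in\mathcal V^L}(q-N(s,A))$. By (1), the shift by $R(q)$ maps $\Gamma^j_{uv}$ into $\Gamma^{j+1}_{uv}$ for $j<L$. Thus $p\cdot R(q)^L\in\mathcal H\cap\Gamma_{uv}$.

Suppose this element were zero. The numbers $(p\cdot q^j)(\emptyset)$ would then satisfy a linear recurrence with all roots in $[0,1/2)$, and would be $O(2^{-j})$. But $(p\cdot q^j)(\emptyset)$ is the probability of $j$ consecutive clicks in $A$, which is at least $(\min_sP(s,A))^j$. This is a contradiction.

Hence $\Gamma_{uv}\subseteq\mathcal H$. In particular, $G_x\cdot(uv-vu)^L$ belongs to $\Sigma_{uv}$, and it is nonzero by (A3). Its shifts by words over $A$ also belong to $\Sigma_{uv}$, so $\Sigma_{uv}=\Gamma_{uv}$. $\square$

**Proof of Theorem 3(ii).** Take $N=0$ and $P$ satisfying (A1) and (A3). Any $L$ clicks now determine the state. So $p\cdot x=\pi_xG_x$, and by (A3), $p\cdot x(uv-vu)^Ly$ is a nonzero multiple of $G_y$. At most $L$ further clicks in $A$ lead from $y$ to any state of $A^L$ with positive probability. Short swap expressions therefore yield all of $\Gamma_{uv}$. $\square$

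## B Proofs of Lemmas and Theorems

### B.1 The Proof of Theorem 3

We first record how one future leads to another. Fix $x=x_1\cdots x_L$. Put $s^0=a^L$ and $s^i=s^{i-1}\circ x_i$, so that $s^L=x$. Solving (1) repeatedly gives
$$G_x=G_{a^L}\cdot\prod_{i:\,s^i\ne s^{i-1}}\frac{x_i-N(s^{i-1},x_i)}{P(s^{i-1},x_i)},\tag{8}$$
with factors in increasing order of $i$. The product belongs to $\Psi_x$.

Let $X_a=\{a^L\circ y: y\text{ is a subsequence of }x\}$, and define $X_b$ likewise. By (1), $G_{a^L}\cdot\Psi_x$ lies in the span of the futures of $X_a$. Every state of $X_a$ other than $x$ begins with $a$, and the analogous statements hold for $b$. Hence
$$X_a\cap X_b=\{x\},\tag{9}$$
and $X_a\cup X_b$ uses at most $L+2$ items.

Now let $(P',N')$ be any explanation of $p$. For pairs from $\{a,b,c\}$, Lemma 1 and Assumption 2(a) give $\Gamma'_{uv}=\Sigma_{uv}=\Gamma_{uv}$. By Assumption 2(b),
$$G'_{a^L}\in\Gamma_{ab}\cap\Gamma_{ac}=\langle G_{a^L}\rangle.$$
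Thus $G'_{a^L}=G_{a^L}$, and similarly $G'_{b^L}=G_{b^L}$.

Applying (8) to $(P',N')$ shows that $G'_x$ lies in both $G_{a^L}\cdot\Psi_x$ and $G_{b^L}\cdot\Psi_x$. By (9) and Assumption 2(b), $G'_x=G_x$.

If $s\circ v\ne s$, then $G_s$ and $G_{s\circ v}$ are independent, so (1) determines both coefficients. Otherwise $P(s,v)=0$ and $N(s,v)=G_s(v)$. Hence $(P',N')=(P,N)$. $\square$

### B.2 The Proof of Theorem 4

**Lemma 4 (Stability of Match).** *Assume (R2). Let $X,X'\subseteq A^L$ with $|A|=L+2$ and $X\cap X'=\{t\}$. Let $\Phi,\Psi$ be spaces of combinations of words of length at most $d$. Suppose that:*

- *$F\cdot\Phi$ and $F'\cdot\Psi$ lie in the spans of the futures of $X$ and $X'$, respectively;*
- *$G_t=F\cdot\varphi^*=F'\cdot\psi^*$ for some $\varphi^*\in\Phi$ and $\psi^*\in\Psi$ with $|\varphi^*|,|\psi^*|\le1/\sigma$;*
- *$\|\hat F-F\|_{d+j}\le\xi$ and $\|\hat F'-F'\|_{d+j}\le\xi$, where $j\ge L$.*

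*Then $\|\mathrm{Match}(\hat F,\hat F';\Phi,\Psi)-G_t\|_j\le13\xi/\sigma^2$.*

*Proof.* At any feasible pair, replacing $F,F'$ by their estimates changes (7) by at most $2\xi/\sigma$. The true objective vanishes at $(\varphi^*,\psi^*)$, so it is at most $4\xi/\sigma$ at the chosen pair $(\varphi,\psi)$.

Write $F\cdot\varphi=\sum_{s\in X}r_sG_s$. For $s\in X\setminus\{t\}$, the number $r_s$ is also the coefficient of $G_s$ in $F\cdot\varphi-F'\cdot\psi$. By (R2), $\sum_{s\ne t}|r_s|\le4\xi/\sigma^2$. Also $|\sum_sr_s-1|\le4\xi/\sigma$, so $|r_t-1|\le8\xi/\sigma^2$.

Futures take values in $[0,1]$, so $F\cdot\varphi$ is within $12\xi/\sigma^2$ of $G_t$ on every word. Replacing $F$ by $\hat F$ adds at most $\xi/\sigma$. $\square$

*Proof of Theorem 4(i).* There are at most $2n^{7L+1}$ words of length at most $7L+1$. By Hoeffding's inequality and a union bound, with probability at least $1-\zeta$,
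$$\|\hat p-p\|_{7L+1}\le\xi:=\sqrt{\frac{\log(4n^{7L+1}/\zeta)}{2m}}.$$

For Stage 1, apply Lemma 4 with $d=5L$ and $j=2L+1$. Its hypotheses follow from Lemma 1 and (R1). Thus $\hat F_a$ and $\hat F_b$ are within $13\xi/\sigma^2$ of $G_{a^L}$ and $G_{b^L}$ in $\|\cdot\|_{2L+1}$.

For Stage 2, apply Lemma 4 with $d=L$ and $j=L+1$, using (8) and (9). Each factor in (8) has coefficient norm at most $2/P(s^{i-1},x_i)$, so the product has norm at most $1/\sigma$ by (R3). Hence, for all $x$,
$$\|\hat G_x-G_x\|_{L+1}\le\xi':=169\xi/\sigma^4.$$

In Stage 3, the estimated and true residuals differ by at most $3\xi'$ at every feasible point. The chosen coefficients therefore have true residual at most $6\xi'$. By (1) and (R2), before normalization,
$$|\hat N(s,v)-N(s,v)|+|\hat P(s,v)-P(s,v)|\le6\xi'/\sigma.$$
Normalization at most doubles the $\ell_1$ error of a row. That error is thus at most $2028\,n\xi/\sigma^5$, which is at most $\epsilon$ for a suitable $C$.

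*Proof of Theorem 4(ii).* Given states $s,s'$, choose a state $t$ whose first item differs from the last items of both. By (R3), $Q^L(s,t)\ge\sigma$ and $Q^L(s',t)\ge\sigma$. So $Q^L$ contracts zero-sum row vectors by the factor $1-\sigma$ in $\ell_1$.

For any stationary vector $\hat\pi$ of the estimated chain $\hat Q$,
$$\hat\pi-\pi=\hat\pi(\hat Q^L-Q^L)+(\hat\pi-\pi)Q^L,$$
which gives $\|\hat\pi-\pi\|_{\ell_1}\le L\epsilon/\sigma$.

Replace the initial law and then the $k$ transitions, one at a time. This shows that the true and estimated joint laws of the clicks and their types differ by at most $D=(k+L/\sigma)\epsilon$ in $\ell_1$. The error of any deletion rule therefore differs by at most $D/2$ between the two laws. Stage 4 minimizes the error under the estimated law, so its true excess error is at most $D$. $\square$
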